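# A Short Derivation of the Null Distribution of the Neural Network Test for Neglected Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks, quasi-likelihood ratio test, twofold identification problem, martingale differences, Gaussian process

## Abstract

Cho, Ishida, and White (2011) derive the asymptotic null distribution of a neural network test for linearity by treating two components of the null separately, with fourth-order expansions of the quasi-likelihood. We give a short proof that neither splits the null nor expands the quasi-likelihood. A rescaling of the hidden unit removes the singularity and leaves the statistic unchanged, and one second-moment inequality then gives tightness. Under conditional homoskedasticity, we obtain their final result without their mixing, higher-moment, or domination conditions. Under heteroskedasticity, we prove their theorem for all its moment exponents except one range, in which we show that the published statement is false.

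## 1 Introduction

A linear regression can be tested by adding one hidden unit of an artificial neural network and asking whether the fit improves (Bierens (1990); Lee, White, and Granger (1993)). The added term $\lambda\Psi(\mathbf X_t'\boldsymbol\delta)$ is redundant when $\lambda=0$ and also when $\boldsymbol\delta=\mathbf 0$, so the identification problem of Davies (1977) occurs twice. The theory of Hansen (1996) applies when $\boldsymbol\delta$ is kept away from zero.

Cho, Ishida, and White (2011, CIW hereafter) allow $\boldsymbol\delta=\mathbf 0$. Their theorem 3 states that the quasi-likelihood ratio (QLR) statistic converges to the supremum of a squared Gaussian process with one piece for each component of the null. Their corollary 2 concludes that the piece for $\lambda=0$ suffices. The derivation uses an invariance principle for mixing processes, two quartic expansions (one requiring four derivatives of a projection matrix), a second tightness argument, and L'Hôpital calculations for the statistic and its covariance kernel. White and Cho (2012), Baek, Cho, and Phillips (2015), and Seong, Cho, and Teräsvirta (2019) carry this approach to other models.

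Another literature works with normalized scores (Dacunha-Castelle and Gassiat (1999); Liu and Shao (2003)). The closest result there is that of Rynkiewicz (2013), who uses bracketing entropy for networks with bounded activations and homoskedastic errors. The general theories of Ekvall, Hössjer, Bottai, and Albin (2026) and Tuvaandorj (2026) start from conditions such as weak convergence of the score process, which is what must be proved here.

Our proof has two steps. First, we subtract the affine part of the hidden unit and divide by $|\boldsymbol\delta|^2$. No least squares fit changes, but the new regressor is continuous and nondegenerate on a compact set that includes the directions of approach to zero. Second, we bound the second moment of one weighted norm of the resulting score. This gives tightness near zero and away from zero together, without entropy bounds or mixing inequalities.

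The ingredients have earlier sources. Viewing the statistic as a maximal normalized correlation goes back to Hotelling (1939). The distance and direction coordinates, and the limit at zero for a fixed sample, appear in CIW. The two inequalities we use, both proved below, are Morrey's (see Gilbarg and Trudinger (1983, chapter 7)) and the martingale inequality in $L^p$ (see Pinelis (1994)). Deriving a functional central limit theorem from an inequality of the latter type is an idea found in Zinn (1977).

One qualification is unavoidable. CIW let $\boldsymbol\delta\to\mathbf 0$ at a fixed sample size, whereas the theorem needs uniformity in the sample size. In one range of their moment conditions, with heteroskedastic errors, uniformity fails and their theorem 3 is false. Their corollary 2 is unaffected.

Section 2 gives the assumptions and results, Section 3 gives the counterexample, and Section 4 concludes. All proofs are in the Appendix, and none uses a result of CIW.

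## 2 The DGP and the Network Model

We keep CIW's labels for the assumptions. Write $U_t:=Y_t-E[Y_t|\mathbf X_t]$, $\sigma_*^2:=E[U_t^2]$, $\mathbf Z_t:=(1,\mathbf X_t')'$, $\Psi_t(\boldsymbol\delta):=\Psi(\mathbf X_t'\boldsymbol\delta)$, and $c_j:=D^j\Psi(0)$. The Euclidean norm is $|\cdot|$.

**Assumption A1 (DGP):** *$\{(Y_t,\mathbf X_t')'\in\mathbb R^{1+k}\}$ is strictly stationary and ergodic, and $E|Y_t|<\infty$.*

**Assumption A2 (Model):** *The regression functions are $\alpha+\mathbf X_t'\boldsymbol\beta+\lambda\Psi_t(\boldsymbol\delta)$, where $\Psi$ is analytic and non-polynomial with $c_0\ne0$. The parameter $\boldsymbol\delta$ ranges over a compact convex set $\boldsymbol\Delta\subset\mathbb R^k$ with $\mathbf 0$ in its interior.*

**Assumption A3 (Moments):** *$|U_t|$ and each $|X_{t,j}|$ are at most $M_t$, where $\{M_t\}$ is stationary and $E[M_t^{4+2\kappa}]<\infty$ for some $\kappa>0$.*

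**Assumption A4 (Martingale Difference):** (i) $E[U_t|\mathbf X_t,U_{t-1},\mathbf X_{t-1},\dots]=0$; (ii) $E[U_t^2|\mathbf X_t]=\sigma_*^2$.

**Assumption A5 (Bounds):** *On $\boldsymbol\Delta$, $|\Psi_t|$ and each $|\partial\Psi_t/\partial\delta_j|$ are at most the variable $M_t$ of A3.*

**Assumption A6\*\* (Covariance):** *For each $\boldsymbol\delta\in\boldsymbol\Delta\setminus\{\mathbf 0\}$, the vector $(\Psi_t(\boldsymbol\delta),\mathbf Z_t',\mathrm{vech}(\mathbf X_t\mathbf X_t')')'$ and its product with $U_t$ have nonsingular second-moment matrices.*

**Assumption A7 (No Zero):** $c_2\neq0$.

Our A1 and A3 are weaker than CIW's. They require absolute regularity, which implies ergodicity, at a rate tied to $\kappa$. They also use the next two conditions, which we need only when A4(ii) is dropped.

**Assumption A3\*\* (Moments):** *Either* (a) *$E|U_t|^8<\infty$ and $E|\mathbf X_t|^8<\infty$, or* (b) *$E|U_t|^{4+2\kappa}<\infty$ and $E|\mathbf X_t|^{16}<\infty$.*

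**Assumption A8 (Domination):** *$E[N_t^4]<\infty$, where $N_t$ is the supremum of $|(\partial^2/\partial h^2)\Psi_t(h\boldsymbol d)|$ over*
$$\Theta:=\{\theta=(h,\boldsymbol d):h\ge0,\ |\boldsymbol d|=1,\ h\boldsymbol d\in\boldsymbol\Delta\}.$$

This A8 follows from the case $\ell=m=2$ of CIW's A8(ii).

The null hypothesis is $\mathcal H_0:E[Y_t|\mathbf X_t]=\alpha^*+\mathbf X_t'\boldsymbol\beta^*$ a.s. The statistic is
$$QLR_n:=n(1-\hat\sigma^2_{n,A}/\hat\sigma^2_{n,0}),$$
where $\hat\sigma^2_{n,A}$ and $\hat\sigma^2_{n,0}$ are the infima of the mean squared residual with and without the hidden unit. As in CIW's equations (3) to (5), the coefficients $(\alpha,\boldsymbol\beta,\lambda)$ are unrestricted. Theorem 1 also covers restricted coefficients.

Stack the observations into $\mathbf Y$, $\mathbf U$, $\mathbf Z$, and $\boldsymbol\Psi(\boldsymbol\delta)$, and put $\mathbf M:=\mathbf I-\mathbf Z(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'$. CIW's type 1 statistic is
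$$QLR_n^{(1)}:=\sup_{\boldsymbol\delta\ne\mathbf 0}\frac{\{\boldsymbol\Psi(\boldsymbol\delta)'\mathbf M\mathbf U\}^2}{\hat\sigma^2_{n,0}\,\boldsymbol\Psi(\boldsymbol\delta)'\mathbf M\boldsymbol\Psi(\boldsymbol\delta)}.$$

### 2.1 An Exact Representation of the QLR Statistic

Define the Taylor remainder
$$R_t(\boldsymbol\delta):=\Psi_t(\boldsymbol\delta)-c_0-c_1\mathbf X_t'\boldsymbol\delta-\tfrac12c_2(\mathbf X_t'\boldsymbol\delta)^2$$
and the rescaled hidden unit
$$g_t(\theta):=\tfrac12c_2(\mathbf X_t'\boldsymbol d)^2+h^{-2}R_t(h\boldsymbol d),$$
where the last term is zero at $h=0$. Since $R_t(\boldsymbol\delta)=O(|\boldsymbol\delta|^3)$, the function $g_t$ is continuous on the compact set $\Theta$. By construction,
$$\Psi_t(h\boldsymbol d)=c_0+c_1h\mathbf X_t'\boldsymbol d+h^2g_t(h,\boldsymbol d).\tag{1}$$
Let $\mathbf g:=(g_1,\dots,g_n)'$ and
$$G_n(\theta):=\frac{\mathbf g(\theta)'\mathbf M\mathbf U}{\{\hat\sigma^2_{n,0}\,\mathbf g(\theta)'\mathbf M\mathbf g(\theta)\}^{1/2}}.$$

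**Lemma 1.** *Given A2 and $\mathcal H_0$, if $\mathbf Z'\mathbf Z$ is invertible and the denominator of $G_n$ is positive on $\Theta$, then*
$$QLR_n=QLR_n^{(1)}=\max_\Theta G_n^2.$$

It therefore suffices to find the weak limit of $G_n$ in $C(\Theta)$.

### 2.2 Asymptotic Behavior of the Denominator and the Numerator

For a continuously differentiable $f$, let
$$\|f\|_\epsilon:=\Big\{\int_{\boldsymbol\Delta\cap\{|\mathbf u|\le\epsilon\}}\sum_{j=1}^k|\partial_jf(\mathbf u)|^{2k}\,\frac{d\mathbf u}{|\mathbf u|^{3k}}\Big\}^{1/(2k)},$$
and write $\|f\|$ when the integral is over all of $\boldsymbol\Delta$. The weight is chosen to absorb the division by $|\boldsymbol\delta|^2$. Also let
$$x_t:=2+|\mathbf X_t|,\qquad m_t:=x_t+\sup_{\boldsymbol\Delta}|\nabla\Psi_t|,\qquad T_n:=n^{-1/2}\sum_{t=1}^nU_tR_t.$$
Constants $C$ depend only on $k$, $\Psi$, and $\boldsymbol\Delta$.

**Lemma 2.** *Given A2,*

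(i) *for $\boldsymbol\delta,\tilde{\boldsymbol\delta}\in\boldsymbol\Delta$,*
$$|f(\boldsymbol\delta)-f(\tilde{\boldsymbol\delta})|\le C|\boldsymbol\delta-\tilde{\boldsymbol\delta}|^{1/2}\|f\|\quad\text{and}\quad|f(\boldsymbol\delta)-f(\mathbf 0)|\le C|\boldsymbol\delta|^2\|f\|_{|\boldsymbol\delta|};$$

(ii) $\|R_t\|\le C(m_tx_t+x_t^2\log x_t)$; *and*

(iii) *if A1 and A4*(i) *also hold, then $E\|T_n\|_\epsilon^2\le(2k-1)E[U_t^2\|R_t\|_\epsilon^2]$ for all $n$ and $\epsilon$.*

For a function $f_t$ of $\mathbf X_t$, let $f_t^*:=f_t-E[f_t\mathbf Z_t']E[\mathbf Z_t\mathbf Z_t']^{-1}\mathbf Z_t$. Parts (i) and (ii) give $g_t$ a square-integrable envelope, which settles the denominator.

**Lemma 3.** *Given A1 to A3, A5, A6\*\*, A7, and $\mathcal H_0$, almost surely $\hat\sigma^2_{n,0}\to\sigma_*^2>0$ and, uniformly on $\Theta$,*
$$\boldsymbol\pi_n:=(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'\mathbf g\to\boldsymbol\pi:=E[\mathbf Z_t\mathbf Z_t']^{-1}E[\mathbf Z_tg_t],\qquad n^{-1}\mathbf g'\mathbf M\mathbf g\to v:=E[g_t^{*2}].$$
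*Both limits are continuous, and $\min_\Theta v>0$.*

The numerator requires one moment condition:
$$E\big[U_t^2(|\mathbf X_t|^4+\|R_t\|^2)\big]<\infty.\tag{2}$$

**Lemma 4.** *Given A2, A3, and A5, each of the following implies* (2): (i) *A4*(ii); (ii) *A3\*\**(a); (iii) *A3\*\**(b) *with $\kappa\ge2/7$;* (iv) *A3\*\* and A8.*

Let $\mathcal W$ be the zero-mean Gaussian family, indexed by functions $f_t$ of $\mathbf X_t$ with $E[U_t^2f_t^2]<\infty$, such that
$$E[\mathcal W(f_t)\mathcal W(\tilde f_t)]=E[U_t^2f_t\tilde f_t].$$
It is linear in its argument. Suprema of Gaussian processes refer to separable versions.

**Lemma 5.** *Given A1 to A3, A4*(i)*, and* (2),
$$\mathbf S_n:=n^{-1/2}\sum_{t=1}^nU_t(\mathbf Z_t',g_t)'\Rightarrow(\mathcal W(\mathbf Z_t)',\mathcal W(g_t))'\quad\text{in }C(\Theta)^{k+2}.$$

### 2.3 Asymptotic Null Distribution of the QLR Statistic

Put $\mathcal N(f_t):=\mathcal W(f_t^*)/\{\sigma_*^2E[f_t^{*2}]\}^{1/2}$. The two processes of CIW, with their joint covariance kernels $\rho_1$, $\rho_2$, and $\rho_3$, are
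$$\mathcal G_1(\boldsymbol\delta):=\mathcal N(\Psi_t(\boldsymbol\delta))\quad(\boldsymbol\delta\neq\mathbf 0),\qquad\mathcal G_2(\boldsymbol b):=\mathcal N((\mathbf X_t'\boldsymbol d)^2)\quad(\boldsymbol b=\mathrm{vec}(\boldsymbol d\boldsymbol d')).$$
Their combined process $\mathcal G(h,\boldsymbol d)$ equals $\mathcal G_1(h\boldsymbol d)$ for $h>0$ and $\mathcal G_2(\boldsymbol b)$ for $h=0$.

**Theorem 1.** *Given A1 to A3, A4*(i)*, A5, A6\*\*, A7,* (2)*, and $\mathcal H_0$,*

(i) $QLR_n=QLR_n^{(1)}+o_{\mathbb P}(1)$;

(ii) $QLR_n\Rightarrow\sup_\Theta\mathcal G^2$; *and*

(iii) $\sup_\Theta\mathcal G^2=\sup_{\boldsymbol\delta\ne\mathbf 0}\mathcal G_1(\boldsymbol\delta)^2<\infty$ *a.s.*

*The same holds if $(\alpha,\boldsymbol\beta,\lambda)$ is restricted to a set $\mathbf A\times\mathbf B\times\boldsymbol\Lambda$ with $(\alpha^*,\boldsymbol\beta^*,0)$ in its interior.*

Combining Theorem 1 with Lemma 4 gives the two forms of CIW's result.

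**Corollary 1.** *Given A1 to A5, A6\*\*, A7, and $\mathcal H_0$, $QLR_n\Rightarrow\sup_{\boldsymbol\delta\ne\mathbf 0}\mathcal G_1(\boldsymbol\delta)^2$.*

This is CIW's corollary 2 without mixing, A3\*\*, or A8. With homoskedastic errors, admitting $\boldsymbol\delta=\mathbf 0$ thus requires no additional moments.

**Corollary 2.** *Given A1 to A3, A4*(i)*, A5, A6\*\*, A7, and $\mathcal H_0$, the conclusions of Theorem 1 hold under A3\*\**(a)*, and under A3\*\**(b) *with $\kappa\ge2/7$. Under A3\*\**(b) *with $\kappa<2/7$, they hold if A8 is added.*

This is CIW's theorem 3, except that they do not add A8 in the last case. The next section shows that some addition is necessary there.

## 3 A Counterexample for the Remaining Exponents

The results of Section 2 do not depend on this section.

**Theorem 2.** *For each $\kappa\in(0,2/7)$, there are IID data and an activation function satisfying A1 to A3, A3\*\**(b)*, A4*(i)*, A5, A6\*\*, A7, and $\mathcal H_0$, such that $\sup_\Theta\mathcal G^2<\infty$ a.s. but $QLR_n$ is not bounded in probability.*

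IID data meet every mixing rate, so all hypotheses of CIW's theorem 3 hold. In the example, the activation has tall, widely separated bumps, and a small $\delta$ can place a rare observation with a large error on top of one of them.

Take $k=1$, $\boldsymbol\Delta=[-1,1]$, and $q:=4+2\kappa\in(4,32/7)$. Set $\xi_0=s_0=1$ and $w_0=0$. For $j\ge1$ and integers $n_j\geq2^{j+1}$, define
$$\xi_j:=(2^{-j}n_j)^{1/16},\qquad s_j:=(2^{-j}n_j)^{1/q},\qquad b_j:=\frac{j\sqrt{n_j}}{s_j\xi_j^2},\qquad a_j:=\Big(\frac{s_j}{\xi_jb_j}\Big)^{1/2},$$
and let $w_j(z):=b_j\exp\{-(z-a_j)^2\}$.

For fixed $j$, $a_j^2$ is proportional to $n_j^{2/q-7/16}$, and this exponent lies in $(0,1/16)$. We can therefore choose $n_1,n_2,\dots$ successively so large that
$$\begin{gathered}2^j\le a_j\le\xi_j,\qquad\xi_{j-1}\le\xi_j,\qquad\sum_{1\le i<j}b_i\le\xi_j^{1/2},\\|w_j(z)|+|Dw_j(z)|\le2^{-j}\quad\text{for all complex }z\text{ with }|z|\le2\xi_{j-1}.\end{gathered}\tag{3}$$
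The activation function is
$$\Psi(z):=1+z^2w(z),\qquad w:=1+\sum_{j\ge1}w_j.$$

For the data, let $J_t$, $V_t$, and $\varepsilon_t$ be mutually independent IID sequences. Here $\mathbb P(J_t=j)=1/n_j$ for $j\ge1$, with the remaining mass at zero; $V_t$ is uniform on $[1,2]$; and $\varepsilon_t$ is uniform on $\{-1,1\}$. Set
$$X_t:=\xi_{J_t}V_t,\qquad Y_t=U_t:=s_{J_t}\varepsilon_t.$$
The Appendix verifies that this model has the stated properties.

## 4 Conclusion

The degeneracy at $\boldsymbol\delta=\mathbf 0$ comes from the way the hidden unit is parameterized, and least squares depends only on the span of the regressors. After rescaling, the two components of the null correspond to the parts $h>0$ and $h=0$ of one compact index set. They yield one limit because a continuous function has the same supremum on a dense subset. The only substantial requirement is tightness, which condition (2) supplies.

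## Appendix: Proofs

Besides the ergodic and continuous mapping theorems, we use three standard facts.

- **Uniform law** (Ranga Rao (1962)). Averages of a stationary ergodic sequence of continuous random functions on a compact metric space, with an integrable envelope, converge uniformly a.s. to their mean, which is continuous.
- **Martingale central limit theorem** (Billingsley (1961)). If $\{e_t\}$ is a stationary ergodic martingale difference sequence with finite variance, then $n^{-1/2}\sum_{t=1}^ne_t\Rightarrow N(0,E[e_t^2])$.
- **Tightness** (the Arzelà–Ascoli and Prokhorov theorems; see Billingsley (1999)). Continuous random functions on $\boldsymbol\Delta$ that vanish at $\mathbf 0$ are tight if their moduli of continuity tend to zero in probability, uniformly in $n$. Tightness and finite-dimensional convergence imply weak convergence.

**Proof of Lemma 1:** For $h>0$, (1) shows that $[\mathbf Z,\boldsymbol\Psi(h\boldsymbol d)]$ and $[\mathbf Z,\mathbf g(\theta)]$ have the same column space. Since $\mathbf M\mathbf Y=\mathbf M\mathbf U$, adding either regressor to $\mathbf Z$ lowers the sum of squared residuals by
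$$\frac{(\boldsymbol\Psi'\mathbf M\mathbf U)^2}{\boldsymbol\Psi'\mathbf M\boldsymbol\Psi}=\frac{(\mathbf g'\mathbf M\mathbf U)^2}{\mathbf g'\mathbf M\mathbf g}=\hat\sigma^2_{n,0}G_n^2.$$
At $\boldsymbol\delta=\mathbf 0$ the reduction is zero. Finally, $G_n$ is continuous and $\{h>0\}$ is dense in $\Theta$. ■

**Proof of Lemma 2:** Put $p:=2k$ and $L:=1+\mathrm{diam}\,\boldsymbol\Delta$.

(i) Let $r:=|\boldsymbol\delta-\tilde{\boldsymbol\delta}|>0$ and $K:=\{\mathbf u\in\boldsymbol\Delta:|\mathbf u-\tilde{\boldsymbol\delta}|\le r\}$. This convex set contains $\tilde{\boldsymbol\delta}+(r/L)(\boldsymbol\Delta-\tilde{\boldsymbol\delta})$, so its volume satisfies $|K|\ge r^k/C$. Let $\bar f$ be the average of $f$ over $K$. For $\mathbf y\in K$, Hölder's inequality and a change of variables give
$$\begin{aligned}|f(\mathbf y)-\bar f|&\le2r\int_0^1\frac1{|K|}\int_K|\nabla f(\mathbf y+s(\mathbf u-\mathbf y))|\,d\mathbf u\,ds\\&\le2r\int_0^1\Big\{\frac1{s^k|K|}\int_K|\nabla f|^p\Big\}^{1/p}ds\le Cr^{1/2}\Big\{\int_K|\nabla f|^p\Big\}^{1/p}.\end{aligned}$$
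Apply this at $\mathbf y=\boldsymbol\delta$ and $\mathbf y=\tilde{\boldsymbol\delta}$. The last factor is always at most $C\|f\|$. When $\tilde{\boldsymbol\delta}=\mathbf 0$, it is at most $Cr^{3/2}\|f\|_r$, because then $|\mathbf u|\le r$ on $K$.

(ii) With $z=\mathbf X_t'\mathbf u$ and $h=|\mathbf u|$, we have $\nabla R_t(\mathbf u)=\mathbf X_t\{D\Psi(z)-c_1-c_2z\}$. The expression in braces is bounded by $Cz^2$ for $|z|\le1$. Hence
$$\frac{|\nabla R_t(\mathbf u)|}h\le\begin{cases}Cx_t^3h,&h\le1/x_t,\\C(m_t/h+x_t^2),&\text{always.}\end{cases}\tag{4}$$
In polar coordinates,
$$\|R_t\|^p\le C\int_0^{1/x_t}(x_t^3h)^p\,\frac{dh}h+C\int_{1/x_t}^L\Big(\frac{m_t}h+x_t^2\Big)^p\frac{dh}h\le C\{(m_tx_t)^p+x_t^{2p}\log x_t\}.\tag{5}$$
Take $p$th roots and use $\log x_t\ge\log2$.

(iii) We may assume that the right side is finite. The quantity $\|f\|_\epsilon$ is the norm of $\nabla f$ in an $L^p$ space over $\boldsymbol\Delta\times\{1,\dots,k\}$. Denote the norm of that space by $|\cdot|_p$.

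For linearly independent $F$ and $H$ in $L^p$, put $F_s:=F+sH$. Differentiating $(\int F_s^p)^{2/p}$ twice, dropping the term with the nonpositive factor $2/p-1$, and using Hölder's inequality, we get
$$\frac{d^2}{ds^2}|F_s|_p^2\le2(p-1)|F_s|_p^{2-p}\int F_s^{p-2}H^2\le2(p-1)|H|_p^2.$$
Therefore
$$|F+H|_p^2\le|F|_p^2+\ell_F(H)+(p-1)|H|_p^2,\qquad\ell_F(H):=2|F|_p^{2-p}\int F^{p-1}H.$$
With $\ell_0:=0$, this inequality is immediate for linearly dependent $F$ and $H$ as well.

Take $F=\sum_{i<t}U_i\nabla R_i$ and $H=U_t\nabla R_t$. The term $\ell_F(H)=U_t\ell_F(\nabla R_t)$ is integrable, since $|\ell_F(H)|\le2|F|_p|H|_p$, and it has mean zero by A4(i). Take expectations, sum over $t\le n$, and divide by $n$. ■

**Proof of Lemma 3:** By Lemma 2(i, ii),
$$\sup_\Theta|g_t|\le C(|\mathbf X_t|^2+\|R_t\|)\le Cm_t^2\log m_t.\tag{6}$$
This is square integrable, because $m_t\le C(1+M_t)$. The uniform law applied to $g_t^2$ and $\mathbf Z_tg_t$, and the ergodic theorem applied to $\mathbf Z_t\mathbf Z_t'$, $\mathbf Z_tU_t$, and $U_t^2$, give the limits and their continuity.

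A6\*\* implies $\sigma_*^2>0$. If $v(\theta)=0$, then $g_t(\theta)$ is a.s. affine in $\mathbf X_t$. For $h>0$, so is $\Psi_t(h\boldsymbol d)$, by (1). For $h=0$, so is $(\mathbf X_t'\boldsymbol d)^2$, by A7. Both contradict A6\*\*. ■

**Proof of Lemma 4:** For (i) to (iii), by Lemma 2(ii) it suffices that $U_t(m_tx_t+x_t^2\log x_t)\in L^2$.

In case (i), condition on $\mathbf X_t$ and use $m_t^2\log m_t\in L^2$.

In cases (ii) and (iii), Hölder's inequality gives $U_tx_t^3\in L^2$. It also gives $U_tm_tx_t\in L^2$, since, respectively,
$$\frac18+\frac14+\frac18=\frac12\qquad\text{and}\qquad\frac2{4+2\kappa}+\frac1{16}\le\frac12.$$

In case (iv), let $\boldsymbol\Delta$ contain the ball $\{|\mathbf u|\le\epsilon_0\}$. Taking $\boldsymbol d=\pm\mathbf X_t/|\mathbf X_t|$ in A8 shows that $|\mathbf X_t|^2|D^2\Psi(z)|\le N_t$ for $|z|\le\epsilon_0|\mathbf X_t|$. Thus $|\nabla R_t(\mathbf u)|/|\mathbf u|\le2N_t$ on the ball. Outside it, (4) gives the bound $C(m_t+x_t^2)$. Using these bounds in the second integral of (5) yields
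$$|\mathbf X_t|^2+\|R_t\|\le C(N_t+m_t+x_t^2)\log x_t.$$
Both $N_t+m_t+x_t^2$ and $U_t\log x_t$ belong to $L^4$, so (2) holds. ■

**Proof of Lemma 5:** The summands are stationary ergodic martingale differences. They are square integrable by A3, (2), and the first inequality in (6). The martingale central limit theorem, applied to linear combinations, gives the finite-dimensional limits.

For tightness, the $\mathbf Z_t$ component does not depend on $\theta$, and the term $\frac12c_2(\mathbf X_t'\boldsymbol d)^2$ contributes a quadratic form in $\boldsymbol d$ with $O_{\mathbb P}(1)$ coefficients. What remains is $r_n(h\boldsymbol d)$, where $r_n(\boldsymbol\delta):=T_n(\boldsymbol\delta)/|\boldsymbol\delta|^2$ and $r_n(\mathbf 0):=0$.

Let $\eta\le\epsilon/2$. Two points within distance $\eta$ either both have length at most $\epsilon$ or both have length at least $\epsilon/2$. Lemma 2(i) therefore gives, with $C_\epsilon$ depending also on $\epsilon$,
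$$\sup_{|\boldsymbol\delta-\tilde{\boldsymbol\delta}|\le\eta}|r_n(\boldsymbol\delta)-r_n(\tilde{\boldsymbol\delta})|\le C\|T_n\|_\epsilon+C_\epsilon\eta^{1/2}\|T_n\|.$$
By Lemma 2(iii), for every $n$ the second moment of the left side is at most
$$CE[U_t^2\|R_t\|_\epsilon^2]+C_\epsilon\,\eta\,E[U_t^2\|R_t\|^2].$$
Let $\eta\downarrow0$ and then $\epsilon\downarrow0$. The bound tends to zero by (2) and dominated convergence, so $\{r_n\}$ is tight. ■

**Proof of Theorem 1:** Since $n^{-1/2}\mathbf g'\mathbf M\mathbf U=(-\boldsymbol\pi_n',1)\mathbf S_n$, Lemmas 3 and 5 give
$$G_n\Rightarrow\bar{\mathcal G}:=\mathcal N(g_t)\quad\text{in }C(\Theta).$$
By Lemma 3, the conditions of Lemma 1 hold with probability tending to one. This proves (i), and also $QLR_n\Rightarrow\max_\Theta\bar{\mathcal G}^2$.

The map $\mathcal N$ is unchanged when its argument is multiplied by a positive constant or has an affine function of $\mathbf X_t$ added to it. By (1) and the definition of $g_t(0,\boldsymbol d)$,
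$$\bar{\mathcal G}(h,\boldsymbol d)=\mathcal G_1(h\boldsymbol d)\quad(h>0),\qquad\bar{\mathcal G}(0,\boldsymbol d)=\mathrm{sgn}(c_2)\,\mathcal G_2(\boldsymbol b).$$
Thus $\bar{\mathcal G}^2=\mathcal G^2$, which proves (ii). Part (iii) follows because $\bar{\mathcal G}$ is continuous and $\{h>0\}$ is dense in the compact set $\Theta$.

Now restrict the coefficients, and fix a small $\epsilon>0$. Uniformly over $h\ge\epsilon$, the unrestricted estimates satisfy
$$\hat\lambda=\frac{\mathbf g'\mathbf M\mathbf U}{h^2\,\mathbf g'\mathbf M\mathbf g}=o_{\mathbb P}(1),\qquad(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'(\mathbf Y-\hat\lambda\boldsymbol\Psi)=(\alpha^*,\boldsymbol\beta^{*\prime})'+o_{\mathbb P}(1).$$
With probability tending to one, these estimates and the null estimates are feasible. The restricted statistic then lies between $\max_{h\ge\epsilon}G_n^2$ and $\max_\Theta G_n^2$. The difference between these bounds converges weakly to $\max_\Theta\bar{\mathcal G}^2-\max_{h\ge\epsilon}\bar{\mathcal G}^2$, which tends to zero a.s. as $\epsilon\downarrow0$. The restriction thus changes the statistic by $o_{\mathbb P}(1)$. ■

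**Proof of Theorem 2:** We check the assumptions in (a), bound the Gaussian process in (b), and show in (c) that the statistic is not bounded in probability. We omit $t$ where possible.

(a) By (3), $w$ is entire. It is bounded and strictly increasing on $(-\infty,0]$, so it is not a polynomial. Also $c_0=1$, $c_1=0$, and $c_2=2w(0)>0$. Hence A2 and A7 hold, and (1) gives $g_t=X_t^2w(X_t\delta)$ with $\delta=hd$.

Put $\tilde w_j:=w-w_j$. By (3), $|\tilde w_j|+|D\tilde w_j|\le4\xi_j^{1/2}$ on $[-2\xi_j,2\xi_j]$. Moreover, $\xi_j^{7/2}\le s_j$ because $q<32/7$, and $\xi_ja_j^2b_j=s_j$ for $j\geq1$. Splitting $w=\tilde w_J+w_J$ therefore gives
$$|\Psi(X\delta)|+|X\,D\Psi(X\delta)|\le Cs_J\qquad(|\delta|\le1).$$
Since $E[s_J^q]=E[\xi_J^{16}]\le2$, conditions A3, A3\*\*(b), and A5 hold with $M=Cs_J$. A6\*\* holds because $|U|\ge1$ and the functions $1,x,x^2,\Psi(\delta x)$ are linearly independent on $[1,2]$ for $\delta\neq0$. A1, A4(i), and $\mathcal H_0$ are immediate. In particular, Lemma 3 applies.

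(b) By Lemma 3, it suffices to show that $\mathcal W(g_t)$ has a continuous version. For each $\delta$, with convergence in $L^2$,
$$\mathcal W(g_t)=F_0(\delta)+\sum_{j\ge1}F_j(\xi_j\delta),$$
where
$$F_0(\delta):=\mathcal W(X^2\tilde w_J(X\delta)),\qquad F_j(y):=\mathcal W(1_{\{J=j\}}X^2w_j(Vy)).$$
Each of these processes is continuously differentiable in mean square, so it has a locally absolutely continuous version. For $F_0$, this holds because the argument of $\mathcal W$ and its derivative are bounded by $Cs_J$, and $E[U^2s_J^2]<\infty$.

For $j\ge1$, the identity $s_j^2\xi_j^4b_j^2/n_j=j^2$ shows that $F_j(y)$ and $DF_j(y)$ have variances at most $Cj^2\tau_j(y)$, where
$$\tau_j(y):=E\exp\{-(Vy-a_j)^2\}.$$
We have $\int_{\mathbb R}\tau_j\le\sqrt\pi$. Also $\tau_j(y)\le\exp(-a_j^2/4)$ for $y\le a_j/4$, and $\tau_j(y)\le\sqrt\pi/y$ otherwise. Hence $\int\tau_j^2\le C/a_j$. By normality, $F_j\in L^4(\mathbb R)$ a.s., and
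$$E\sup_yF_j(y)^4\le4\int E|F_j^3\,DF_j|\le Cj^4\int\tau_j^2\le Cj^42^{-j}.$$
Thus $\sum_jE\sup|F_j|<\infty$, and the series converges uniformly a.s.

(c) Take $n=n_j$. With probability at least $1/2$, some $i\le n$ has $J_i=j$. For the first such $i$, put $\hat\delta:=a_j/X_i\in(0,1]$. Then
$$|U_i\,g_i(\hat\delta)|\ge s_j\xi_j^2b_j=j\sqrt n.$$
Given all other variables, at least one of the two values of $\varepsilon_i$ makes $|\mathbf g(\hat\delta)'\mathbf U|\ge j\sqrt n$. This event therefore has probability at least $1/4$.

On this event, take $\lambda=\pm n^{-1/2}\hat\delta^{-2}$ with the sign of $\mathbf g(\hat\delta)'\mathbf M\mathbf U$, and optimize over $(\alpha,\beta)$. By Lemma 3 and $n^{-1/2}\mathbf Z'\mathbf U=O_{\mathbb P}(1)$, the sum of squared residuals falls by
$$2n^{-1/2}|\mathbf g'\mathbf M\mathbf U|-n^{-1}\mathbf g'\mathbf M\mathbf g\ge2j-O_{\mathbb P}(1).$$
Since $\hat\sigma^2_{n,0}\to\sigma_*^2$, the sequence $QLR_{n_j}$ is not bounded in probability. Finally, $|\lambda|\le4\xi_j^2n_j^{-1/2}\to0$, so the same is true when the coefficients are restricted as in Theorem 1. ■
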